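# LP RELAXATIONS FOR POLYNOMIAL PROGRAMMING: THE EXACT ORDER OF INFEASIBILITY CERTIFICATES

Claude

*Autonomous unpublished manuscript*

We consider the LP relaxation formed with products of at most $\delta$ constraints of a polynomial system that includes the bounds $0\le x_i\le1$. Up to a constant factor in $\delta$, it is feasible if and only if all the constraints have argument at most $1/\delta$ in absolute value at some complex point. The constant depends only on the degree and the numbers of variables and constraints. Consequently, when the objective is included among the constraints as a cut, the resulting bounds either converge finitely or have error $\Theta(\delta^{-\kappa})$ with $\kappa$ rational. Both results follow from a sharp estimate for the least degree of a polynomial with nonnegative coefficients in an arbitrary ideal. As the main tool, we prove that every Lipschitz function on $\mathbb R^m$ definable in an o-minimal structure is a difference of two Lipschitz convex functions.

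**1. Introduction.** Lasserre (2002) compared semidefinite programming (SDP) and linear programming (LP) relaxations of the problem

$$\mathbb P\to p^*:=\min_{x\in\mathbb R^n}\{g_0(x)\mid g_j(x)\ge0,\ j=1,\dots,m\}.\tag{1.1}$$

We denote the feasible set by $\mathbb K$. Throughout, the $g_j$ are real polynomials of degree at most $d$, and *the constraints include $x_i\ge0$ and $1-x_i\ge0$ for every $i$*, as in the RLT procedure of Sherali and Tuncbilek (1992). The LP relaxation of order $\delta$ asks for a linear functional $L$ on $\mathbb R[x]$ such that

$$L(1)=1,\qquad L(g_1^{\alpha_1}\cdots g_m^{\alpha_m})\ge0\quad\text{for }|\alpha|\le\delta.\tag{1.2}$$

Its value $\rho_\delta$ is the infimum of $L(g_0)$.

Lasserre (2002) proved that $\rho_\delta\uparrow p^*$ on polytopes, and that an interior minimizer obstructs finite convergence. Convergence for nonlinear constraints follows from Krivine (1964); see Lasserre (2005). The error is $O(1/\delta)$ on the simplex and the cube (Powers and Reznick 2001, de Klerk and Laurent 2010). For constraints with Łojasiewicz exponent $\nu$, Heijmans-Kuryatnikova et al. (2026) obtain $O(\delta^{-1/(2\nu)})$.

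These are worst-case bounds. In this paper, we ask what the products of constraints can prove about a *given* system. For $0<\theta<\pi/2$, let

$$\Gamma_\theta:=\{re^{i\phi}\mid r\ge0,\ |\phi|\le\theta\},\qquad \mathbb K(\theta):=\{z\in\mathbb C^n\mid g_j(z)\in\Gamma_\theta,\ j=1,\dots,m\}.$$

If $z\in\mathbb K(\pi/(2\delta))$, then $L(f):=\operatorname{Re}f(z)$ satisfies (1.2). We will see that this elementary obstruction is the only one, up to a constant factor in the angle.

To pass from feasibility to optimization, we use the familiar objective cut $t-g_0(x)\ge0$ and let it enter the products like any other constraint. Let $\tau_\delta$ be the infimum of those $t$ for which this enlarged system (1.2) is feasible. Then $\rho_\delta\le\tau_\delta\le p^*$. Feasibility is monotone in $t$, so $\tau_\delta$ can be computed by bisection, with one LP per step. Our results are as follows.

(a) There is $C=C(n,m,d)$ such that, for $\delta\ge2C$, feasibility of (1.2) implies $\mathbb K(C/\delta)\neq\varnothing$ (Theorem 4.1). No constraint qualification is needed, and $C$ does not depend on the coefficients.

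(b) If $\mathbb K\ne\varnothing$, then either $\tau_\delta=p^*$ for large $\delta$, or $p^*-\tau_\delta=\Theta(\delta^{-\kappa})$ for a rational $\kappa>0$. A semialgebraic function of one variable decides which case occurs and gives $\kappa$. The error is always $O(\delta^{-2/\nu})$, and so it is $O(\delta^{-2})$ for linear constraints (Theorem 4.2).

(c) Suppose that a real ideal has a complex zero with nonzero coordinates, and let $\theta$ be the infimum of $\max_j|\arg y_j|$ over all such zeros $y$. The least degree of a nonzero member with nonnegative coefficients lies between $\pi/(2\theta)$ and $C/\theta$. Here $C$ depends only on the number of variables and the degrees of the generators (Theorem 3.1).

Statement (c) implies the other two. In one variable it is classical (Poincaré 1883, Curtiss 1918). In several variables, the *existence* of such a member was characterized by Handelman (1985) for principal ideals and by Einsiedler and Tuncel (2001) in general. By the description of closed coamoebas in Nisse and Sottile (2013), their condition amounts to $\theta>0$. The lower bound in (c) is the usual half-plane argument, which also underlies the lopsided coamoebas of Forsgård and Johansson (2015). Our contribution is the matching upper bound.

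The difficulty is that a variety can approach the positive orthant at many scales and in many directions, and a bound $C/\theta$ leaves no room to pay for each scale separately. We treat all of them with a single convex function, supplied by a result on Lipschitz functions (Theorem 3.2) of which we know no earlier statement.

**2. The univariate case.** The mechanism is already visible in Example 2.4 of Lasserre (2002), which one SDP relaxation solves exactly.

PROPOSITION 2.1. *For the problem $\min\{x^2-x\mid x\ge0,\ 1-x\ge0\}$ and $\delta\ge2$,*

$$\rho_\delta=-\frac{\lfloor\delta^2/4\rfloor}{\delta(\delta-1)},\qquad \tau_\delta=-\frac1{4\cos^2(\pi/(2\delta))}.$$

PROOF. The value $\rho_\delta$ is the least of the degree-$\delta$ Bernstein coefficients of $g_0$, which are $-j(\delta-j)/(\delta(\delta-1))$.

Let $t_\delta$ be the value claimed for $\tau_\delta$, and let $\phi:=\pi/\delta$. At $z:=(1+i\tan(\phi/2))/2$, the two constraints have arguments $\pm\phi/2$, and $g_0(z)=t_\delta$. Hence $\tau_\delta\le t_\delta$. Conversely, we have the classical identity

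$$4\cos^2(\phi/2)\,(g_0-t_\delta)\,Q=x^\delta+(1-x)^\delta,\qquad Q:=\sum_{j=0}^{\delta-2}\frac{\sin((j+1)\phi)}{\sin\phi}\,x^j(1-x)^{\delta-2-j}.$$

If $L$ is feasible with the cut $t-g_0\ge0$, then $L((g_0-t_\delta)Q)\ge0$ and $L((t-g_0)Q)\ge0$. Also $L(Q)>0$, because all Bernstein coefficients of $Q$ are positive. Thus $t\ge t_\delta$. □

The cut therefore reduces the error from order $1/\delta$ to order $1/\delta^2$. For a general univariate polynomial, one applies such an identity to each quadratic factor. No such factorization is available in several variables.

**3. Polynomials with nonnegative coefficients in an ideal.** A *posynomial* will mean a nonzero polynomial with nonnegative coefficients. For $V\subset\mathbb C^m$, put $V^*:=V\cap(\mathbb C\setminus\{0\})^m$ and

$$\theta(V):=\inf_{y\in V^*}\ \max_j|\arg y_j|.$$

THEOREM 3.1. *Let $I\subset\mathbb R[y_1,\dots,y_m]$ be an ideal generated by polynomials of degree at most $d$, whose complex zero set $V$ satisfies $V^*\ne\varnothing$. Let $\delta(I)$ be the least degree of a posynomial in $I$, or $+\infty$ if there is none. Then*

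$$\frac{\pi}{2\,\theta(V)}\le\delta(I)\le\frac{C(m,d)}{\theta(V)}.$$

The proof occupies the rest of this section. The letters $c,C$ denote positive constants that may change from line to line.

**3.1. Definable Lipschitz functions.** We say that $\psi$ *controls* $f:\mathbb R^m\to\mathbb R$ if $\psi+f$ and $\psi-f$ are convex. Then $\psi$ is convex too. Let $\mathcal D(C)$ be the set of $C$-Lipschitz functions that have a $C$-Lipschitz control. We need three facts.

(i) The set $\mathcal D(C)$ is convex and symmetric. By the Arzelà–Ascoli theorem, it is closed under pointwise limits.

(ii) If $\psi$ controls $f$, then $\psi+|f|=\max(\psi+f,\psi-f)$ is convex. Hence $2\psi+|f|$ controls $|f|$.

(iii) Let $\psi_i$ control $f_i$ for $i=1,\dots,k$, and let $f$ be continuous, with $f(x)\in\{f_1(x),\dots,f_k(x)\}$ for all $x$. Then $f$ is controlled by

$$\psi:=\sum_i\psi_i+\sum_{i<j}(\psi_i+\psi_j+|f_i-f_j|).$$

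Fact (iii) is the mixing lemma of Veselý and Zajíček (1989). To check it, fix $x_0$, let $J:=\{j\mid f_j(x_0)=f(x_0)\}$, and take $i\in J$. Near $x_0$, the function $\psi\pm f$ is at least the convex function $\psi\pm f_i-\sum_{j\in J}|f_j-f_i|$, with equality at $x_0$. A continuous function with a local supporting affine function at every point is convex.

Now fix an o-minimal expansion of the real field (see van den Dries 1998). We will apply the next theorem to the real field with exponentiation, which is o-minimal by Wilkie (1996).

We use the Lipschitz cell decomposition of Pawłucki (2008). It states that every open definable subset of $\mathbb R^m$ is the union of a nowhere dense set and finitely many definable cells, each of which, *after a permutation of the coordinates*, has the form

$$\{(x',y)\mid x'\in B,\ a(x')<y<b(x')\}.\tag{3.1}$$

Here $B\subset\mathbb R^{m-1}$ is open, and any two of its points are joined in $B$ by a path of length at most $M$ times their distance. Each of $a,b$ is either infinite, or of class $C^1$ with gradient bounded by $M$. The constant $M$ depends only on $m$.

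This holds in o-minimal structures over every real closed field. By the compactness theorem, when the open set ranges over a definable family, the cells can be taken bounded in number and from finitely many definable families.

THEOREM 3.2. *For every definable family $(f_t)$ of $1$-Lipschitz functions on $\mathbb R^m$, there is $C$ such that $f_t\in\mathcal D(C)$ for all $t$.*

PROOF. We use induction on $m$, the case $m=0$ being trivial. Write $f=f_t$. All bounds below are uniform in $t$.

Truncating $f$ between $-(R-|x|)_+$ and $(R-|x|)_+$ gives a definable family of $1$-Lipschitz functions, with the extra parameter $R$, that converge to $f$ as $R\to\infty$. By (i), we may therefore assume that $f$ has compact support.

For a symmetric form $H\ne0$, there are a unit vector $e$ and a sign with $\pm H[e,e]=\|H\|$. Then $\pm H[v,v]\ge\|H\|/2$ whenever $|v-e|\le1/5$. Hence we can fix finitely many bases of $\mathbb R^m$ such that, for every $H\neq0$, this inequality holds with one sign for all vectors of one of the bases.

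The function $f$ is $C^2$ outside a closed nowhere dense definable set. So there are boundedly many open definable sets, with dense union, on each of which either $f$ is affine, or the Hessian is nonzero and one basis and sign work throughout. Sets of the second kind are bounded. Decompose each of them into cells (3.1), in the coordinates of its basis.

It suffices to show that on each cell, $f$ agrees with a member of $\mathcal D(C)$. Indeed, by continuity, $f$ is then a selection from boundedly many such functions on all of $\mathbb R^m$, and (iii) applies.

Fix a cell, and replace $f$ with $-f$ if necessary. Whichever permutation was used, $y$ is the coordinate along a vector of the chosen basis. So, for a constant $\Lambda$, we have on the cell

$$|\partial_yf|\le\Lambda,\qquad \partial_y^2f>0,\qquad |\nabla\partial_yf|\le\Lambda\,\partial_y^2f.$$

For $|s|\le\Lambda$, let $h_s(x')$ be the unique point of $[a(x'),b(x')]$ such that $\partial_yf(x',\cdot)$ is less than $s$ to its left and greater than $s$ to its right, within that interval. The function $h_s$ is definable and continuous on $B$, and it is nondecreasing in $s$.

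Where $a<h_s<b$, the implicit function theorem gives $|\nabla h_s|\le\Lambda$. Elsewhere, $h_s$ equals $a$ or $b$. Its gradient is thus bounded outside a nowhere dense definable set, so $h_s$ is locally $C$-Lipschitz. By the path property of $B$, both $h_s$ and $a$ are $C$-Lipschitz on $B$.

Extend $h_s$ to $\mathbb R^{m-1}$ by $x'\mapsto\inf_{x''\in B}(h_s(x'')+C|x'-x''|)$, and extend $a$ likewise. This preserves definability and monotonicity in $s$. On the cell,

$$\partial_yf=\frac12\int_{-\Lambda}^{\Lambda}\operatorname{sign}(\partial_yf-s)\,ds=\frac12\int_{-\Lambda}^{\Lambda}\operatorname{sign}(y-h_s(x'))\,ds.$$

Integrating in $y$ gives

$$f(x',y)=f(x',a(x'))+\frac12\int_{-\Lambda}^{\Lambda}\big(|y-h_s(x')|-h_s(x')+a(x')\big)\,ds.\tag{3.2}$$

The right-hand side is defined on all of $\mathbb R^m$. By induction, with $s$ as one more parameter, the functions $h_s$, $a$ and $f(\cdot,a(\cdot))$ lie in $\mathcal D(C)$. By (ii), so does the integrand, uniformly in $s$. Its Riemann sums converge pointwise because $h_s$ is monotone in $s$. By (i), the right-hand side of (3.2) lies in $\mathcal D(C)$. □

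**3.2. Slowly varying polynomials.** Let $G=\sum_\omega c_\omega y^\omega$ be a real polynomial in $m$ variables, of degree at most $D$. Let $N$ be the number of monomials of degree at most $D$. Put

$$S:=\sum_\omega|c_\omega|y^\omega,\qquad \hat G(x):=G(e^{x_1},\dots,e^{x_m}),$$

and define $\hat S$ likewise. For $0<\theta\le1$, we call $G$ *$\theta$-slow*, with constant $C_0$, if

$$0<\hat G(x')\le C_0\hat G(x)\qquad\text{for all }x,x'\in\mathbb R^m\text{ with }|x-x'|\le\theta.$$

In §§3.2 and 3.3, constants depend only on $m,D,C_0$ and, where indicated, on an order $j$ of differentiation.

For $F(v)=\sum_{|\omega|\le D}a_\omega e^{\omega\cdot v}$ and $|v|\le1$, we have

$$|D^jF(0)[v,\dots,v]|\le C_j\max_{|s|\le1}|F(sv)|.\tag{3.3}$$

Indeed, $s\mapsto F(sv)$ solves a monic linear differential equation of order $N$ with bounded constant coefficients. By compactness, the maximum norm of such a solution on $[-1,1]$ is uniformly equivalent to the norm of its initial data.

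Write $\Delta\psi(x,v):=\psi(x+v)+\psi(x-v)-2\psi(x)$.

LEMMA 3.3. *Let $G$ be $\theta$-slow.*

(a) *For real $x,\xi$ with $|\xi|\le c\theta$, we have $|\hat G(x+i\xi)|\ge\hat G(x)/2\ge c\,\theta^N\hat S(x)$.*

(b) *There is a convex $C$-Lipschitz function $\psi$ on $\mathbb R^m$ such that $\hat G(x+v)\le C\hat G(x)$ whenever $|v|\le1$ and $\Delta\psi(x,v)\le\theta$.*

PROOF. (a) Put $\mu_j(x):=\|D^j\hat G(x)\|/\hat S(x)$ for $j<N$, and $\mu_N:=1$. Let

$$M(x,r):=\max_{0\le j\le N}\mu_j(x)r^j.$$

All the $\mu_j$ are bounded. Moreover, $\max_{j<N}\mu_j\ge c$: by polynomial interpolation on the exponents, each $c_\omega e^{\omega\cdot x}$ is a fixed linear combination of derivatives of $\hat G$ at $x$ of order less than $N$. Slowness and (3.3) give $\theta^j\mu_j\le C\mu_0$ for $j<N$. Therefore

$$\theta^N\le M(x,\theta)\le C\mu_0(x).\tag{3.4}$$

For $|\xi|\le\theta$, Taylor's formula now gives

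$$|\hat G(x+i\xi)-\hat G(x)|\le C\hat S(x)\sum_{j=1}^N\mu_j(x)|\xi|^j\le C\,\frac{|\xi|}{\theta}\,\hat G(x),$$

and (a) follows.

(b) We have

$$M(x',r)\le CM(x,r)\qquad\text{whenever }r\ge|x-x'|.\tag{3.5}$$

For $r\le1$ this is Taylor's formula, and for $r\ge1$ both sides are comparable to $r^N$.

As a function of $\log r$, $\log M(x,r)$ is convex and piecewise linear, with integer slopes from $0$ to $N$. Hence there are unique $0<r_1(x)\le\dots\le r_N(x)$ with

$$M(x,r)=\prod_{j=1}^N\max(r,r_j(x)).$$

Let $r:=\max(r_j(x),|x-x'|)$, and suppose that $r_j(x')=Tr$ with $T\ge1$. Then $M(x,Tr)\ge T^jM(x,r)$, whereas $M(x',Tr)\le T^{j-1}M(x',r)$. By (3.5), $T\le C$. It follows that the $1$-Lipschitz function

$$f_j(x):=\inf_{x'}\big(r_j(x')+|x-x'|\big)$$

satisfies $c\,r_j\le f_j\le r_j$.

The $f_j$ form definable families in the real exponential field, with the $c_\omega$ as parameters. Let $\psi$ be the sum of their controls from Theorem 3.2. Since $f_j\ge0$ and $\psi-f_j$ is convex,

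$$f_j(x+v)\le2f_j(x)+\Delta\psi(x,v).$$

If $\Delta\psi(x,v)\le\theta$, the product formula and (3.4) give

$$\mu_0(x+v)\le M(x+v,\theta)\le CM(x,\theta)\le C\mu_0(x).$$

Finally, $\hat S(x+v)\le C\hat S(x)$ for $|v|\le1$. □

**3.3. Positive solutions of a recurrence.** We now turn $\psi$ into a multiplier for $G$. We smooth it with a logarithmic Laplace transform, as in the entropic barrier of Bubeck and Eldan (2019).

PROPOSITION 3.4. *There are constants $B,\theta_0>0$ with the following property. Let $G$ be $\theta$-slow, with $\theta\le\theta_0$, and let $R:=\lceil B/\theta\rceil$. Then no positive function $u$ on $\{\alpha\in\mathbb Z^m\mid\|\alpha\|_\infty\le R+D\}$ satisfies both*

$$\sum_\omega c_\omega u(\beta+\omega)=0\qquad\text{for }\|\beta\|_\infty\le R,\tag{3.6}$$

$$|\log u(\alpha)-\log u(\alpha')|\le\theta^{-1/4}\qquad\text{for }|\alpha-\alpha'|=1.\tag{3.7}$$

PROOF. *Step 1: Smoothing.* Take $\psi$ from Lemma 3.3, normalized by $\psi(0)=0$. With $\lambda:=\theta^{-1/2}$, and a star denoting the convex conjugate, put

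$$\psi_1(x):=\frac{\psi(x)}{\theta}+\frac\lambda2|x|^2,\qquad \Psi(x):=\log\int_{\mathbb R^m}e^{\alpha\cdot x-\psi_1^*(\alpha)}\,d\alpha.$$

If $\Lambda=C/\theta$ is a Lipschitz constant of $\psi/\theta$, then

$$\frac{(|\alpha|-\Lambda)_+^2}{2\lambda}\le\psi_1^*(\alpha)\le\frac{(|\alpha|+\Lambda)^2}{2\lambda}.\tag{3.8}$$

So $\Psi$ is finite and smooth. Its derivatives at $x$ are the cumulants of the log-concave probability measure $\pi_x$ with density proportional to $e^{-U}$, where

$$U(\alpha):=\psi_1^*(\alpha)-\alpha\cdot x+\psi_1(x).$$

In particular, $H_x:=D^2\Psi(x)$ is the covariance of $\pi_x$. We claim that, for some $c_1=c_1(m)>0$,

$$H_x[v,v]\le c_1\ \Longrightarrow\ \Delta\psi_1(x,v)\le1.\tag{3.9}$$

The function $U$ has minimum $0$, say at $\alpha_0$. Let $\Sigma$ be the convex body $\{U\le1\}$. By convexity, $\{U\le t\}\subset\alpha_0+t(\Sigma-\alpha_0)$ for $t\ge1$. Hence $\int e^{-U}\le C\operatorname{vol}\Sigma$, and $\pi_x$ dominates a constant multiple of the uniform distribution on $\Sigma$. Under the latter, the standard deviation of a linear form is at least a constant times its oscillation on $\Sigma$.

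For small $c_1$, the hypothesis of (3.9) therefore gives $|(\alpha-\alpha_0)\cdot v|\le1/2$ on $\Sigma$. By convexity, $|(\alpha-\alpha_0)\cdot v|\le U(\alpha)/2$ outside $\Sigma$. Thus

$$\psi_1(x\pm v)-\psi_1(x)\mp\alpha_0\cdot v=\sup_\alpha\big(\pm(\alpha-\alpha_0)\cdot v-U(\alpha)\big)\le\tfrac12.$$

Adding the two inequalities proves (3.9). Since $\Delta\psi_1(x,v)\ge\lambda|v|^2$, we also obtain $H_x\succeq c_1\lambda\,\mathrm{Id}$. In particular, $\nabla\Psi$ is a diffeomorphism of $\mathbb R^m$.

Call linear coordinates *normal at $x$* if $H_x$ is the identity in them, and use the dual coordinates for $\alpha$. Marginals of $\pi_x$ are log-concave, and a log-concave real random variable satisfies $\mathbb E|X-\mathbb EX|^j\le C_j(\operatorname{Var}X)^{j/2}$ (see Lovász and Vempala 2007). By polarization, $\|D^j\Psi(x)\|\le C_j$ in normal coordinates, for $j\ge2$.

Differentiating $\nabla\Psi^*\circ\nabla\Psi=\mathrm{id}$ gives bounds of the same form for $D^j\Psi^*$ at $\nabla\Psi(x)$. In the original coordinates, it follows that

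$$\|D^j\Psi^*\|\le C_j\lambda^{-j/2}\qquad\text{everywhere, for }j\ge2.\tag{3.10}$$

*Step 2: The multiplier.* For a constant $A\ge1$ to be chosen, let

$$\Phi(\alpha):=A\,\Psi^*(\alpha/A),\qquad q:=e^{-\Phi}.$$

Fix $\alpha$, and put $x:=\nabla\Phi(\alpha)$, so that $\alpha/A=\nabla\Psi(x)$. Define

$$w(\beta):=\exp\big(-\Phi(\alpha+\beta)+\Phi(\alpha)+x\cdot\beta\big),\qquad F(v):=\frac{\hat G(x+v)}{\hat G(x)}=\sum_\omega a_\omega e^{\omega\cdot v}.$$

Then $0<w\le1$, and

$$\sum_\omega c_\omega q(\alpha-\omega)=q(\alpha)\,\hat G(x)\sum_\omega a_\omega w(-\omega).$$

Expand $w$ at $0$, with remainder of order $J:=4N+4$. By (3.10), $\|D^Jw\|\le C\lambda^{-J/2}=C\theta^{N+1}$ on the ball $|\beta|\le D$. By Lemma 3.3(a), $\sum|a_\omega|\le C\theta^{-N}$. Since $w(0)=1$ and $\nabla w(0)=0$,

$$\sum_\omega a_\omega w(-\omega)=1+\sum_{j=2}^{J-1}\frac{(-1)^j}{j!}\big\langle D^jF(0),D^jw(0)\big\rangle+O(\theta).\tag{3.11}$$

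We evaluate these pairings in normal coordinates at $x$. If $H_x[v,v]\le c_1$, then (3.9) gives $|v|\le1$ and $\Delta\psi(x,v)\le\theta$, so $0<F(v)\le C$ by Lemma 3.3(b). By (3.3) and polarization, $\|D^jF(0)\|\le C_j$.

On the other hand, $\|D^j\Phi(\alpha)\|\le C_jA^{1-j}$ for $j\ge2$, so $\|D^jw(0)\|\le C_j/A$. Hence (3.11) equals $1+O(1/A)+O(\theta)$, with implied constants independent of $A$ and $\alpha$.

Fix $A$ large and $\theta_0$ small, so that (3.11) is at least $1/2$. Using $w\le1$ and Lemma 3.3(a) once more, we get

$$\sum_\omega c_\omega q(\alpha-\omega)\ge c\,\theta^N\sum_\omega|c_\omega|\,q(\alpha-\omega)\qquad\text{for all }\alpha.\tag{3.12}$$

*Step 3: Decay.* From (3.8),

$$-C\theta^{-3/2}\le\Psi(x)\le\Lambda|x|+\lambda|x|^2+C\log(1/\theta).$$

For the lower bound, restrict the integral to the unit ball and use Jensen's inequality. For the upper bound, use $s|x|-s^2/(4\lambda)\le\lambda|x|^2$ with $s=(|\alpha|-\Lambda)_+$. Taking conjugates,

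$$\Psi^*(0)\le C\theta^{-3/2},\qquad \Psi^*(\alpha)\ge\frac{(|\alpha|-\Lambda)_+^2}{4\lambda}-C\log(1/\theta).$$

Hence, for a sufficiently large constant $B$,

$$q(\beta)\le q(0)\exp(-\theta^{-3/2})\qquad\text{whenever }|\beta|\ge B/(2\theta).\tag{3.13}$$

*Step 4: Summation.* Suppose that $u$ exists, and scale $G$ so that $\max|c_\omega|=1$. By (3.6),

$$\sum_{\|\beta\|_\infty\le R}\ \sum_\omega c_\omega\,q(\beta)\,u(\beta+\omega)=0.$$

Group the terms according to $\alpha=\beta+\omega$. When $\|\alpha\|_\infty\le R-D$, every $\omega$ occurs in the group. By (3.12), these groups contribute at least $c\,\theta^Nq(0)\min u$ in total.

Each of the other $O(R^m)$ terms has $\|\beta\|_\infty>R-2D\ge B/(2\theta)$. So (3.13) yields

$$c\,\theta^N\le CR^m\exp(-\theta^{-3/2})\,\frac{\max u}{\min u}.$$

By (3.7), the last ratio is at most $\exp(C\theta^{-5/4})$. This is impossible for small $\theta$. □

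**3.4. From a variety to a slow polynomial.** The degree of an algebraic set will mean the sum of the degrees of its irreducible components. The use of Chow forms below is close to their use for measuring the distance to a variety (compare Ji et al. 1992).

LEMMA 3.5. *Let $V\subset\mathbb C^m$ be a conjugation-invariant algebraic set, and let $0<\theta\le\min(1,\theta(V))$. Then some $\theta$-slow polynomial vanishes on $V$. Its degree and its constant $C_0$ are bounded in terms of $m$ and $\deg V$.*

PROOF. Products of slow polynomials are slow, so we may assume that $V$ has pure dimension $k<m$. The projective closure $\bar V$ has a real Chow form $\mathrm{Ch}(h_0,\dots,h_k)$. This is a polynomial of degree $(k+1)\deg V$ in $k+1$ linear forms on $\mathbb C^{m+1}$, and it vanishes exactly when they have a common zero on $\bar V$ (Gelfand et al. 1994, Chapter 3).

Let $y\in(\mathbb C\setminus\{0\})^m$ act on $\mathbb C^{m+1}$ by scaling the last $m$ coordinates. Let $\mathcal H$ be the real vector space of tuples $h$ of forms that vanish at $\mathbf 1=(1,\dots,1)$. For $h\in\mathcal H\otimes\mathbb C$, put

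$$E_h(y):=\mathrm{Ch}(h_0\circ y^{-1},\dots,h_k\circ y^{-1}).$$

This is a polynomial of bounded degree in the $1/y_j$. It vanishes exactly when $h$ has a common zero on $y^{-1}\bar V$, and in particular it vanishes on $V^*$.

Fix a finite set $Z\subset\mathcal H$ on which no nonzero polynomial of degree at most $(k+1)\deg V$ vanishes identically. Let $E:=\sum_{h\in Z}E_h^2$.

Let $y$ have positive coordinates, and let $W$ be the cone over $y^{-1}\bar V$. Since $\theta(V)\ge\theta$, every unit vector of $W$ is at distance at least $c\theta$ from the line $\mathbb C\mathbf 1$. In particular, $k+1$ generic hyperplanes through $\mathbf 1$ have no common point on $y^{-1}\bar V$. So $h\mapsto E_h(y)$ is a nonzero polynomial.

Choose $h\in Z$ to maximize $|E_h(y)|$. By equivalence of norms, this polynomial has no zero within a fixed distance $c_2$ of $h$ in $\mathcal H\otimes\mathbb C$.

Suppose that $E_h(ye^v)=0$, where $v\in\mathbb C^m$ and $|v|\le1$. Then some unit vector $z\in W$ satisfies $|h_i(z)|\le C|v|$ for all $i$. There is a linear form $\ell$ with $\ell(\mathbf 1)=0$, $\ell(z)=1$ and $\|\ell\|\le C/\theta$. The forms $h_i-h_i(z)\ell$ vanish at both $\mathbf 1$ and $z$, which forces $C|v|/\theta\ge c_2$.

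Thus the polynomial $s\mapsto E_h(y_1/s_1,\dots,y_m/s_m)$ has no zero in a complex ball of radius $c\theta$ about $(1,\dots,1)$. Factoring it on lines through the center shows that its modulus is at least $c|E_h(y)|$ on the ball of half that radius. Hence $E(ye^v)\ge cE(y)>0$ for real $v$ with $|v|\le c\theta$.

This holds for every positive $y$, so a bounded number of iterations extends it to $|v|\le\theta$. Multiplying $E$ by a sufficiently high fixed power of $y_1\cdots y_m$ gives the required polynomial. □

**3.5. Proof of Theorem 3.1.** If $y\in V^*$ and $\max_j|\arg y_j|<\pi/(2\delta)$, then every monomial of degree at most $\delta$ has positive real part at $y$. This proves the lower bound.

For the upper bound, assume that $\theta(V)>0$. From now on, constants depend only on $m$ and $d$. Put $\theta:=\min(\theta(V),\theta_1)$, where the small constant $\theta_1$ is chosen last.

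It suffices to find a posynomial $P$ of degree at most $C/\theta$ that vanishes on $V^*$. Indeed, $\theta(V)\le\pi$, and $y_1\cdots y_mP$ lies in the radical of $I$. A power of the radical, bounded in terms of $m$ and $d$, is contained in $I$ (Kollár 1988).

By Bézout's inequality, $\deg V$ is bounded. Let $G=\sum_{\omega\in\Omega}c_\omega y^\omega$, with support $\Omega$, be given by Lemma 3.5, and let $S$ and $N$ be as in §3.2. To secure condition (3.7), we pass to new variables. Put

$$\sigma:=\theta^{N+2},\qquad P_\omega:=|c_\omega|y^\omega+\sigma S\quad(\omega\in\Omega).$$

Let $V'\subset\mathbb C^\Omega$ be the closure of the image of $\{y\in V^*\mid S(y)\ne0\}$ under the map $(P_\omega/S)_{\omega\in\Omega}$. The image is constructible, so its Euclidean and Zariski closures agree. The set $V'$ is conjugation-invariant and has bounded degree.

*We claim that $\theta(V')\ge\eta\theta$ for a small constant $\eta$.* Otherwise, there is $y\in V^*$ such that the numbers $t_\omega:=|c_\omega|y^\omega/S(y)$ satisfy $|\arg(t_\omega+\sigma)|<\eta\theta$. Let

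$$\Omega':=\{\omega\in\Omega\mid|t_\omega|\ge\sigma/(\eta\theta)\}.$$

Since $\sum t_\omega=1$, this set contains some $\omega_0$ when $\theta_1$ is small. For $\omega\in\Omega'$, we have $|\arg t_\omega|\le3\eta\theta$, and hence $|\arg y^{\omega-\omega_0}|\le6\eta\theta$.

The map $\chi(\zeta):=(\zeta^{\omega-\omega_0})_{\omega\in\Omega'}$ is a homomorphism of compact tori. Therefore $\operatorname{dist}(\zeta,\ker\chi)\le C\operatorname{dist}(\chi(\zeta),1)$, and $C$ is uniform because only finitely many maps $\chi$ can occur. So we can write $y=\zeta y'$, with $\zeta\in\ker\chi$ and $\max_j|\arg y'_j|\le C\eta\theta$.

Write $|y|$ for the vector of moduli. As $G(y)=0$,

$$|G(y')|=\Big|\sum_{\omega\notin\Omega'}c_\omega y^\omega(\zeta^{-\omega}-\zeta^{-\omega_0})\Big|\le\frac{2|\Omega|\,\theta^{N+1}}{\eta}\,S(|y|).$$

If $\eta$ is small, Lemma 3.3(a) gives $|G(y')|\ge c\,\theta^NS(|y|)$. For small $\theta_1$ these two bounds contradict each other, which proves the claim.

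By Lemma 3.5, an $\eta\theta$-slow polynomial $G'=\sum_\gamma c'_\gamma f^\gamma$, in variables $(f_\omega)_{\omega\in\Omega}$ and of bounded degree $D'$, vanishes on $V'$. Let $R=O(1/\theta)$ be given by Proposition 3.4 for $G'$, and put $k:=2|\Omega|(R+D')$.

Suppose that no posynomial of degree at most $(k+1)\deg G$ vanishes on $V^*$. By Gordan's theorem of the alternative, there is a linear functional $L$ on the polynomials of at most that degree which is positive on every monomial and zero on every polynomial vanishing on $V^*$. Define

$$u(\alpha):=L\Big(S^{\,k+1-|\alpha|}\prod_{\omega\in\Omega}P_\omega^{\alpha_\omega}\Big)>0,\qquad\alpha\in\{0,\dots,2(R+D')\}^\Omega,$$

where $|\alpha|=\sum_\omega\alpha_\omega$.

Both $P_\omega-\sigma S$ and $2S-P_\omega$ have nonnegative coefficients. So increasing one coordinate of $\alpha$ by $1$ multiplies $u$ by a factor in $[\sigma,2]$. For small $\theta_1$, this gives (3.7) with $\eta\theta$ in place of $\theta$.

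Next, whenever all its terms are defined, $\sum_\gamma c'_\gamma u(\beta+\gamma)$ is the value of $L$ on the polynomial obtained from $S^{k+1}f^\beta G'(f)$ by substituting $f_\omega=P_\omega/S$. This polynomial is divisible by $S$, and it vanishes at the points of $V^*$ where $S\ne0$. Hence it vanishes on $V^*$, and the sum is zero.

After translating the box so that its center is the origin, $u$ contradicts Proposition 3.4. Since $(k+1)\deg G=O(1/\theta)$, the theorem follows. □

**4. Multivariate polynomial programs.** We return to (1.1), still with the bound constraints included.

THEOREM 4.1. *There is $C=C(n,m,d)\ge2$ such that, for every $\delta\ge2C$,*

$$\mathbb K\Big(\frac{\pi}{2\delta}\Big)\ne\varnothing\ \Longrightarrow\ (1.2)\text{ is feasible}\ \Longrightarrow\ \mathbb K\Big(\frac C\delta\Big)\ne\varnothing.$$

PROOF. The first implication was noted in §1. For the second, let $L$ satisfy (1.2), and let $\epsilon>0$. Expanding the product gives

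$$L\Big(\prod_j(g_j+\epsilon)^{\alpha_j}\Big)\ge\epsilon^{|\alpha|}>0\qquad\text{for }|\alpha|\le\delta.$$

Thus the ideal of relations among $g_1+\epsilon,\dots,g_m+\epsilon$ contains no posynomial of degree at most $\delta$. By elimination theory, this ideal is generated in a degree bounded in terms of $n,m,d$. Its zero set $V$ is the closure of the image of $\mathbb C^n$ under $(g_j+\epsilon)_j$. Also $V^*\ne\varnothing$, since no $g_j+\epsilon$ is the zero polynomial.

Theorem 3.1 gives $\theta(V)<C/\delta$. So there is $z_\epsilon\in\mathbb C^n$ with $g_j(z_\epsilon)+\epsilon\in\Gamma_{C/\delta}$ for all $j$. Since $C/\delta\le1/2$, the bound constraints keep $z_\epsilon$ bounded as $\epsilon\downarrow0$. Any limit point lies in $\mathbb K(C/\delta)$. □

By Farkas' lemma, (1.2) is infeasible exactly when $-1=\sum_{|\alpha|\le\delta}b_\alpha g_1^{\alpha_1}\cdots g_m^{\alpha_m}$ with all $b_\alpha\ge0$. Hence, if $\mathbb K=\varnothing$, the least order of such a certificate is within constant factors of

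$$1+\sup\big(\{0\}\cup\{1/\theta\mid\mathbb K(\theta)\ne\varnothing\}\big).$$

Now let $\mathbb K\neq\varnothing$, and define

$$p(\theta):=\inf\{t\in\mathbb R\mid t-g_0(z)\in\Gamma_\theta\text{ for some }z\in\mathbb K(\theta)\}.$$

By the Łojasiewicz inequality, there are $\nu\ge1$ and $c_g>0$ such that

$$\operatorname{dist}(x,\mathbb K)^\nu\le c_g\max_{1\le j\le m}(-g_j(x))_+\qquad\text{on }[0,1]^n.\tag{4.1}$$

For linear constraints, one may take $\nu=1$.

THEOREM 4.2. *Let $\mathbb K\ne\varnothing$.*

(a) *There is $C=C(n,m,d)$ such that $p(C/\delta)\le\tau_\delta\le p(\pi/(2\delta))$ for all $\delta\ge2C$.*

(b) *We have $\tau_\delta=p^*$ for some $\delta$ if and only if $p(\theta)=p^*$ for some $\theta>0$. Otherwise, there are $a>0$ and a rational $\kappa>0$ with $p^*-p(\theta)\sim a\theta^\kappa$ as $\theta\downarrow0$, and*

$$p^*-\tau_\delta=\Theta(\delta^{-\kappa}).$$

(c) *Under (4.1), $p^*-\tau_\delta=O(\delta^{-2/\nu})$. If $\nu=1$, and there is a global minimizer at which all constraints are strictly positive and the Hessian of $g_0$ is nonzero, then $p^*-\tau_\delta=\Theta(\delta^{-2})$.*

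*The implied constants in* (b) *and* (c) *depend on $\mathbb P$.*

PROOF. (a) Apply Theorem 4.1 to $(g_1,\dots,g_m,t-g_0)$. The constant does not depend on $t$.

(b) The sets $\mathbb K(\theta)$ are compact and decrease to $\mathbb K$ as $\theta\downarrow0$. Every $t$ in the definition of $p(\theta)$ satisfies $t\ge\operatorname{Re}g_0(z)$. Hence $p(\theta)\uparrow p^*$.

By the Tarski–Seidenberg theorem, $p^*-p(\theta)$ is a semialgebraic function of $\tan\theta$. So either it vanishes near $0$, or its Puiseux expansion has a leading term $a\theta^\kappa$. Now apply (a).

(c) Let $z=x+iv\in\mathbb K(\theta)$. The bound constraints give $x\in[0,1]^n$ and $|v|=O(\theta)$. As the polynomials are real, $\operatorname{Re}g_j(z)=g_j(x)+O(\theta^2)$ for $j=0,\dots,m$. Thus $x$ violates each constraint by $O(\theta^2)$, and (4.1) gives $\operatorname{Re}g_0(z)\ge p^*-O(\theta^{2/\nu})$. With (a), this proves the first assertion.

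For the second, let $x^*$ be the minimizer. Choose a real $v$ with $b:=D^2g_0(x^*)[v,v]/2>0$, and put $z:=x^*+isv$ and $t:=p^*-bs^2/2$. Then $t-g_0(z)=bs^2/2+O(s^3)$. So the cut and all the constraints have argument $O(s)$. Taking $s$ to be a small multiple of $\theta$ gives $p(\theta)\le p^*-c\theta^2$. □

REMARK 4.3. (i) Suppose that $g_0$ is nonconstant and that all constraints are strictly positive at a global minimizer. By the open mapping theorem, $g_0$ takes real values below $p^*$ at arbitrarily close complex points. So $p(\theta)<p^*$ for every $\theta$, and the obstruction found by Lasserre (2002) survives the cut.

(ii) If the equality constraints have finitely many complex solutions, as in 0-1 programs, then $\mathbb K(\theta)=\mathbb K$ for small $\theta$, and convergence is finite.

(iii) For the SDP relaxations of order $k$ with an Archimedean quadratic module, Blomenhofer et al. (2026) announce the worst-case error $\Theta(k^{-2})$ when $\nu=1$. Under that error bound, the LP bounds $\tau_\delta$ thus have the same worst-case order. Their SDP bounds are better under linear independence of the active gradients, where they obtain $O(k^{-4})$, and for $\nu>1$, where they obtain $O((\log k)^4/k^2)$.

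EXAMPLE 4.4. Minimize $x_1$ on $[0,1]^2$ subject to $-(x_1-\frac12)^{2k}-(x_2-\frac12)^2\ge0$. Here $\mathbb K=\{(\frac12,\frac12)\}$, and (4.1) holds with $\nu=2k$. For small $s>0$, the point $(\frac12-s,\frac12+is^k)$ lies in $\mathbb K(2s^k)$ and has objective value $p^*-s$. Hence $p^*-\tau_\delta=\Theta(\delta^{-1/k})$, and the exponent $2/\nu$ in Theorem 4.2(c) is attained.

**5. Conclusion.** For systems with bound constraints, products of $\delta$ constraints test solvability over the complex numbers with an angular tolerance of order $1/\delta$. This determines the order of infeasibility certificates, and the convergence rate of the LP bounds with an objective cut, for each instance up to constant factors. Our exact rates concern $\tau_\delta$, and for $\rho_\delta$ they give only lower bounds on the error. The constant $C(n,m,d)$ comes from o-minimal finiteness and is not explicit; its growth with $n$ remains to be determined.
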